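# When to Join the Longer Queue in Slotted Egalitarian Processor Sharing Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Routing to identical discrete time egalitarian processor sharing servers is considered, with linear holding cost and an arrival rate below the capacity of one server. In every large state where no queue is close to an explicit water level, the average cost optimal action is shown to be joining the *longest* queue below that level. It follows that no index policy with fixed tie-breaking is optimal, in particular neither Whittle's policy nor join-the-shortest-queue.

## 1 Introduction

Borkar and Pattathil [3] studied the routing of a Bernoulli($p$) stream to slotted processor sharing servers. In their model, each of the $m$ jobs at a server of capacity $q$ finishes in a slot with probability $q/m$. They established indexability in the sense of Whittle [13], and compared the index policy numerically with the exact solution for two servers. Ayesta, Gupta and Verloop [2] extended the index approach to limited processor sharing. Neither work determines the structure of the exact solution. We ask what it is when the servers are identical.

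The expected answer is to join the shortest queue. In continuous time this is optimal for exponential servers [5], [14] and for broad classes of state dependent service rates [8], [9]. For two unequal exponential servers there is still a monotone switching curve [7]. The counterexamples of Whitt [12] need service times with memory, and the gains from unbalancing in [4] need known job sizes. Neither feature is present here.

Nevertheless the answer is different, for any number of servers and all $0<p<q<1$. We define an explicit water level in (2). Suppose that the number of jobs is large, and that every queue length differs from the level by at least a fixed fraction of that number. We prove that the optimal actions are then exactly the longest queues below the level. For example, let $p=1/5$, $q=1/2$ and let $n$ be large. The arrival must go to the longer queue in the states $(n,n+1)$ and $(2n,3n)$, to the shorter one in $(n,2n)$, and to the middle one in $(10n,11n,20n)$.

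The reason is that the number of departures from a queue of length $m\ge1$ has mean $q$ and variance $q-q^2/m$. While no server idles, routing cannot change the drift of the total population, but unequal queues lower its variance. The gain in one slot can be as small as $n^{-3}$, against a value function of order $n^2$, so fluid approximations [10] do not detect it. We isolate it by an interchange argument (cf. [11]) and a Harnack type estimate for the value function.

Section 2 fixes the model and the water level. Section 3 sets up the dynamic programming equation and removes the quadratic part of its solution. Section 4 estimates differences of the value function. Section 5 derives the optimal policy, and section 6 compares it with index policies. Section 7 lists what remains open. One longer computation is deferred to the Appendix.

## 2 The Model

There are $I\ge2$ servers, each with capacity $q$ and unit holding cost. Throughout,
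$$0<p<q<1,\qquad \mu:=Iq-p .$$
This includes the range $q>2p$ assumed in [3]. At time $t$ the controller makes one queue $a_t$ active, and the vector of queue lengths moves to
$$X_{t+1}=X_t-D_{t+1}+\xi_{t+1}e_{a_t}. \tag{1}$$
Given the past, $\xi_{t+1}$ is Bernoulli($p$), $D^i_{t+1}$ has law $f_{X^i_t}$, and these variables are independent. Here $f_m$ is the Bin$(m,q/m)$ law, and $f_0$ is the unit mass at $0$. The past may include auxiliary randomness. With $|x|=\sum_ix_i$, the objective is to minimize
$$\limsup_{t\to\infty}\frac1t\sum_{s<t}E|X_s| .$$

Define
$$T(x)=\min_{\emptyset\ne A\subseteq\{1,\dots,I\}}\frac{\sum_{i\in A}x_i}{|A|q-p}=\max\Big\{T\ge0:\ \sum_i(qT-x_i)^+\le pT\Big\}. \tag{2}$$
In the fluid picture, $T(x)$ is the longest time for which the arrivals can keep all servers busy. We call $qT(x)$ the *water level*. The function $T$ is nondecreasing and Lipschitz, and
$$\min_ix_i\le qT(x)\le \frac q{q-p}\min_ix_i . \tag{3}$$

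**Conventions.** We use a large parameter $n$ and put $\ell=\lceil\log^2n\rceil$. In estimates involving $n$, initial states and time horizons are $O(n)$. Positive constants $c,K$ may change from line to line, but never depend on $n$, the state or the policy. The notation $\tilde O$ hides powers of $\log n$.

A quantity is *negligible* if it is $O(n^{-j})$ for every $j$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Since $|X_t|\le|X_0|+t$, such complements contribute negligibly to expectations of functions of polynomial growth.

At a nonempty queue, $Ee^{\theta D^i}\le\exp(q(e^\theta-1))$ for all real $\theta$. The exponential Chebyshev inequality therefore shows that under any policy, w.o.p., for all $i$ and all $s<t=O(n)$,
$$|D_t|\le\ell,\qquad \Big|\sum_{s<u\le t}\big(D^i_u-q1\{X^i_{u-1}>0\}\big)\Big|+\Big|\sum_{s<u\le t}(\xi_u-p)\Big|\le\ell\sqrt n . \tag{4}$$

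Let $\pi_k=e^{-q}q^k/k!$. Then $f_m(k)=\pi_ke^{\psi_k(m)}$, where
$$\psi_k(m)=q+(m-k)\log(1-q/m)+\sum_{j<k}\log(1-j/m).$$
This defines $f_m(k)$ for real $m\ge\sqrt n$ and $k\le\ell$. Expanding in $1/m$ gives, in this range,
$$\psi_k=\tilde O(m^{-1}),\qquad \psi_k'=\tilde O(m^{-2}),\qquad \psi_k''=\tilde O(m^{-3}). \tag{5}$$

The first part of the next lemma uses the exponential Lyapunov function of [3].

**Lemma 2.1.** *There are $\theta>0$ and $r<1$ such that, under every policy:*

1. *the conditional mean of $e^{\theta X^i_{t+1}}$ is at most $re^{\theta X^i_t}$ when $X^i_t\ge1$;*
2. *$E_x\sum_{t<\tau}(1+|X_t|)\le K(1+|x|^2)$, where $\tau=\min\{t\ge1:X_t=0\}$.*

*Proof.* Take $r=\exp(p(e^\theta-1)-q(1-e^{-\theta}))$, which is below $1$ for small $\theta$.

The drift of $\sum_ix_i^2$ is at most $K-2(q-p)|x|$. On any finite set, the probability of jumping to $0$ is bounded below. Hence a suitable positive combination of $\sum_ix_i^2$ and $1\{x\neq0\}$ has drift at most $-(1+|x|)$ at every $x\ne0$. This gives the second claim. ∎

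**Lemma 2.2.** *Under any policy started at $x$, w.o.p., for all $t=O(n)$,*
$$T(X_t)\le(T(x)-t)^++\tilde O(\sqrt n). \tag{6}$$
*If the policy only activates queues with $X^k_t\le qT(X_t)+n^{3/4}$, then also, w.o.p., for all $k$ and $t=O(n)$,*
$$X^k_t\le\max\{x_k-qt,\ q(T(x)-t),\ 0\}+2n^{3/4}. \tag{7}$$

*Proof.* Assume (4), and let $A$ attain the minimum in (2). Until some queue has been empty,
$$\sum_{i\in A}X^i_t\le(|A|q-p)(T(x)-t)+\tilde O(\sqrt n).$$
A queue that has been empty stays $\tilde O(\sqrt n)$, by (4) applied from its last visit to $0$ and the fact that $p<q$. With (3), this proves (6).

Let $s$ be the last time before $t$ at which queue $k$ is active or empty. Then $X^k_{s+1}\le qT(X_s)+n^{3/4}+1$. From $s+1$ to $t$ the queue drains at rate $q$, up to an error $\tilde O(\sqrt n)$. Now use (6). If there is no such $s$, the queue has been draining since time $0$. ∎

## 3 The dynamic programming equation

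Let $P_ah(x)$ be the mean of $h(X_1)$ when $X_0=x$ and queue $a$ is active.

**Lemma 3.1.** *There is a symmetric function $V$, with $V(0)=0$ and $|V(x)|\le K(1+|x|^2)$, such that*
$$V(x)+\beta=|x|+\min_aP_aV(x), \tag{8}$$
*where $\beta$ is the optimal average cost. A stationary policy is optimal if and only if it attains this minimum at every state that it can reach from $0$.*

*Proof.* Let $V_b(x)$ be the infimum over policies of $E_x\sum_{t<\tau}(|X_t|-b)$. By Lemma 2.1, $V_b(0)$ is continuous in $b$, is nonnegative at $b=0$, and tends to $-\infty$ as $b\to\infty$. Choose $\beta$ with $V_\beta(0)=0$ and put $V=V_\beta$. Conditioning on the first slot gives (8).

By Lemma 2.1, all moments of $X_t$ are bounded in $t$. Summing (8) along a trajectory shows that no policy has average cost below $\beta$. Under a stationary policy, the states reachable from $0$ form the only recurrent class, and this class is positive recurrent. Integrating (8) against the stationary law gives the remaining claims. ∎

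We call an action *optimal at $x$* if it attains the minimum in (8), and fix one such action $a^*(x)$ for each $x$. For any policy, and any stopping time $\sigma$ that is bounded or at most $\tau$,
$$V(x)\le E_x\Big[\sum_{t<\sigma}(|X_t|-\beta)+V(X_\sigma)\Big], \tag{9}$$
with equality under $a^*$.

We next subtract the usual quadratic test function (see, e.g., [6]). Put
$$Q(x)=\frac{|x|^2+c_0|x|}{2\mu},\qquad R=V-Q,$$
with $c_0$ chosen below. Let $\nu(x)$ be the number of empty queues. Whatever the action, the increment of $|X_t|$ has mean $q\nu-\mu$ and variance $p(1-p)+\sum_{i:x_i>0}(q-q^2/x_i)$. Hence (8) becomes
$$R=g+\min_aP_aR,\qquad g(x)=\frac q\mu\,\nu(x)|x|-\frac{q^2}{2\mu}\sum_{i:x_i>0}\frac1{x_i}+b_{\nu(x)}, \tag{10}$$
for certain constants $b_0,\dots,b_I$. We choose the real number $c_0$ so that $b_0=0$. Then (9) also holds for $R$, with running cost $g$.

For $\eta>0$ let
$$\mathcal C_\eta=\{x:\ \max_ix_i\le(q/\mu-\eta)|x|\}.$$
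On this cone $T(x)=|x|/\mu$, and every queue is at least $\eta|x|$ below the water level.

**Lemma 3.2.** *We have $R(x)\ge-K\log(2+|x|)$ for all $x$. For each $\eta>0$, $R$ is bounded above on $\mathcal C_\eta$.*

*Proof.* By Jensen's inequality, the drift of $\log(1+x_i)$ is at most $-(q-p)/(1+x_i)$ if $x_i\ge1$. It is at most $\log2$ if $x_i=0$. Let
$$L(x)=-K_1\sum_i\log(1+x_i)-K_21\{x\ne0\},\qquad K_1=\frac{q^2}{\mu(q-p)} .$$
For $x\neq0$ and every $a$,
$$g+P_aL-L\ \ge\ \nu\Big(\frac q\mu|x|-K_1\log2\Big)+b_\nu+K_2\,\mathbb P_x(X_1=0).$$
The sum of the first two terms is nonnegative outside a finite set. So the right side is nonnegative for large $K_2$. Summing up to $\tau$ under $a^*$ gives $R\ge L$.

For the upper bound, decrease $\eta$ if necessary so that $\alpha:=q/\mu-\eta>1/I$. Since $p<q$, we also have $\alpha<1/(I-1)$. Start in $\mathcal C_\eta$, and join the shortest queue until the first time $\sigma$ at which some queue is empty.

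Put $w_i(x)=x_i-\alpha|x|$. Before $\sigma$, the increment of $w_i$ at an inactive queue has mean $-\eta\mu$ and uniformly bounded exponential moments. Thus $e^{\theta w_i}$ has nonpositive drift for small $\theta>0$. At the active queue, $w_i\le-(\alpha-1/I)|x|$, so the drift of $e^{\theta w_i}$ is at most $Ke^{-\theta'|x|}$, where $\theta'=\theta(\alpha-1/I)$. By Jensen's inequality, the drift of $e^{-\theta'|x|}$ is at least $(e^{\theta'\mu}-1)e^{-\theta'|x|}$.

Hence, for large $K_3$, the process $\sum_ie^{\theta w_i(X_t)}-K_3e^{-\theta'|X_t|}$ is a supermartingale up to $\sigma$. It follows that $E\sum_ie^{\theta w_i(X_\sigma)}\le I+K_3$. One queue is empty at $\sigma$, so
$$\max_iw_i(X_\sigma)\ge\Big(\frac1{I-1}-\alpha\Big)|X_\sigma| .$$
Therefore $E|X_\sigma|^2\le K$. Since $g\le0$ before $\sigma$, we get $R(x)\le ER(X_\sigma)\le K$. ∎

## 4 Structural properties of the value function

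We first estimate $\partial_iV(x):=V(x+e_i)-V(x)$.

**Lemma 4.1.** *We have $0\le\partial_iV(x)\le K(1+x_i)$.*

*Proof.* Run $X$ from $x$ and $X'$ from $x+e_i$, with common actions and arrivals, and common departures at the other queues. The number of survivors in a queue of length $m$ is Bin$(m,1-q/m)$, which increases stochastically in $m$. So we can arrange that $Z_t=X'^{\,i}_t-X^i_t\ge0$, with $0$ absorbing.

The mean number of departures is $q$ at every nonempty queue, so $Z$ is a supermartingale. It vanishes once queue $i$ of $X'$ has been empty. By Lemma 2.1,
$$\mathbb P(Z_t\ne0)\le EZ_t\le\min\{1,Ke^{\theta x_i}r^t\}.$$
Apply (9) twice, with the common actions optimal for $X$ and then for $X'$, and let the horizon tend to infinity. This gives $0\le\partial_iV(x)\le\sum_t\min\{1,Ke^{\theta x_i}r^t\}\le K(1+x_i)$. ∎

**Lemma 4.2.** *For $|x|=O(n)$,*
$$x_i/q-\tilde O(n^{2/3})\le\partial_iV(x)\le\max\{x_i/q,\,T(x)\}+\tilde O(n^{2/3}).$$
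*Consequently, for large $n$, every optimal action $k$ satisfies $x_k\le qT(x)+n^{3/4}$.*

*Proof.* Again run $X$ from $x$ and $X'$ from $x+e_i$ with common arrivals. At the queue holding the extra job, couple the departures maximally. Elsewhere let them coincide. Put $T'=\max\{x_i/q,T(x)\}$. Stop at the first time $\sigma$ at which the departures have disagreed, or that queue has fewer than $n^{2/3}$ jobs in $X$, or $\lceil T'\rceil$ slots have elapsed.

By (5), a disagreement has probability $O(n)\cdot\tilde O(n^{-4/3})$. After one, $|V(X'_\sigma)-V(X_\sigma)|=\tilde O(n)$ w.o.p., by Lemma 4.1. So disagreements contribute $\tilde O(n^{2/3})$. Before $\sigma$, the running costs differ by exactly $1$.

For the lower bound, use the actions optimal for $X'$ in both systems. In the absence of a disagreement, $\sigma\ge x_i/q-O(n^{2/3})$ w.o.p., and $V(X'_\sigma)\ge V(X_\sigma)$. Now apply (9).

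For the upper bound, let $X$ use $a^*$ and let $X'$ copy it, with one exception. When $X$ activates the queue holding the extra job, $X'$ activates a shortest queue of $X$. If a job arrives, that queue becomes the one holding the extra job.

By (3) and (6), a queue that acquires the extra job at time $s$ has length at most $q(T'-s)^++\tilde O(\sqrt n)$. This also holds for queue $i$ at $s=0$. That queue then receives no job in $X$ until the next reassignment. Hence, w.o.p., the queue holding the extra job at time $t$ has length at most $q(T'-t)^++\tilde O(\sqrt n)$. In the absence of a disagreement, it therefore has fewer than $n^{2/3}$ jobs at $\sigma\le\lceil T'\rceil$. Lemma 4.1 and (9) give the upper bound.

Finally, let $i$ be a shortest queue. By (3),
$$P_kV(x)-P_iV(x)=pE[\partial_kV(x-D)-\partial_iV(x-D)]\ge p\big(x_k/q-T(x)-\tilde O(n^{2/3})\big).$$
This is positive if $x_k>qT(x)+n^{3/4}$. ∎

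These bounds do not distinguish between queues below the water level. For that we need finer control of $R$. By Lemma 3.2, we can fix $K_0$ such that
$$M(x):=R(x)+K_0\log n\ \ge\ \log n\qquad\text{for }|x|\le n^2 .$$
On each cone $\mathcal C_\eta$ we have $M\le K\log n$. For fixed $b>0$, let
$$\mathcal B_b=\{x:\ bn\le x_i\le n/b\text{ for all }i\}.$$
The next proof hides one job in a randomly chosen slot. It is a discrete relative of coupling by change of measure [1].

**Lemma 4.3.** *If $x\in\mathcal B_b$ and $\sum_i|z_i-x_i|\le2\ell$, then $|R(z)-R(x)|=\tilde O(n^{-1/2})M(x)$.*

*Proof.* It suffices to show that, for $x'=x\pm e_i$,
$$M(x')\le(1+\tilde O(n^{-1/2}))M(x). \tag{11}$$
Indeed, $b$ is arbitrary, so (11) can be applied in both directions along a shortest lattice path from $x$ to $z$.

Let $(u,u')=(1,0)$ if $x'=x+e_i$, and $(u,u')=(0,1)$ otherwise. Let $H=\lfloor bn/4\rfloor$ and $m=\lfloor\pi_uH/2\rfloor$, and draw $J$ uniformly from $\{1,\dots,m\}$.

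To control the system $X'$ started at $x'$, keep a fictitious system $X$ started at $x$, and apply the action $a^*(X_t)$ to both. The fictitious system copies the arrivals and departures of $X'$, with one exception. In the $J$th slot in which queue $i$ of $X'$ loses exactly $u$ jobs, it records $u'$ departures there. From then on the two systems agree. If a fictitious queue becomes negative, act arbitrarily.

Let $\omega$ be the fictitious record of arrivals and departures in the first $H$ slots, and let $\mathbb P'$ be its law. Let $\mathbb P$ be the law of the record of a real system started at $x$ and controlled by $a^*$. Call a record *typical* if:

- no queue loses more than $\ell$ jobs in one slot, or more than $bn/2$ jobs in all;
- for $j=0,1$ and all $t\le H$, the number of slots up to $t$ with $D^i=j$ is within $\ell\sqrt n$ of $\pi_jt$.

By (4), (5) and Azuma's inequality, the record is typical w.o.p. under both laws. For $\mathbb P'$, note that it differs from a real record in at most one entry.

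Fix a typical $\omega$. It has more than $m$ slots with $D^i=u$, so an alteration must have occurred. The altered slot can be any slot of $\omega$ with $D^i=u'$ that precedes the $m$th slot with $D^i=u$. There are $m(\pi_{u'}/\pi_u)(1+\tilde O(n^{-1/2}))$ such slots. Each determines $J$ and the real record, and has probability
$$\frac1m\,\frac{\pi_u}{\pi_{u'}}\,(1+\tilde O(n^{-1}))\,\mathbb P(\omega).$$
This follows from (5): each earlier slot contributes a factor $1+\tilde O(n^{-2})$, and each later slot a factor $1$. Summing, we get $\mathbb P'(\omega)=(1+\tilde O(n^{-1/2}))\mathbb P(\omega)$.

Let $Z(\omega)=\sum_{t<H}g(X_t)+M(X_H)$. Its mean under $\mathbb P$ is $M(x)$. On typical records $g(X_t)=O(1/n)$, so $Z\ge0$. On these records also $X'_H=X_H$ and $g(X'_t)-g(X_t)=O(n^{-2})$. By (9),
$$M(x')\le\sum_{\omega\text{ typical}}\mathbb P'(\omega)Z(\omega)+O(1/n),$$
and (11) follows. ∎

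To compare queues $1$ and $2$, put
$$\Delta(y)=V(y+e_2)-V(y+e_1)=R(y+e_2)-R(y+e_1).$$
Since $V$ is symmetric, $\Delta$ changes sign when $y_1$ and $y_2$ are exchanged. This yields a reflection principle.

**Lemma 4.4.** *Let $z$ have all coordinates at least $\ell$, with $z_2>z_1$. For $k\in\mathbb N^I$ with $|k|\le\ell$, let $\kappa(k)=(1+\tilde O(n^{-1}))\prod_i\pi_{k_i}$. Then for large $n$,*
$$\sum_k\kappa(k)\Delta(z-k)=\sum_k\hat\kappa(k)\Delta(z-k),$$
*where $0\le\hat\kappa\le\kappa$, $\hat\kappa(0)=\kappa(0)$, and $\hat\kappa(k)=0$ unless $z_2-k_2>z_1-k_1$.*

*Proof.* Let $d=z_2-z_1$. Terms with $k_2-k_1=d$ vanish. If $k_2-k_1>d$, put $\bar k=(k_2-d,k_1+d,k_3,\dots,k_I)$. Then $|\bar k|=|k|$ and $\Delta(z-k)=-\Delta(z-\bar k)$. Moreover,
$$\frac{\kappa(\bar k)}{\kappa(k)}=(1+\tilde O(n^{-1}))\prod_{j=1}^d\frac{k_2-d+j}{k_1+j}\ge(1+\tilde O(n^{-1}))\Big(1+\frac1\ell\Big)>1 .$$
Set $\hat\kappa(\bar k)=\kappa(\bar k)-\kappa(k)$ and $\hat\kappa(k)=0$ for each such pair. Leave the unpaired coefficients with $k_2-k_1<d$ unchanged. ∎

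**Lemma 4.5.** *Let $y\in\mathcal B_b$ with $d=y_2-y_1\ge1$. Let $Y+e_1$ be the state reached in one slot from $y+e_1$ under $a^*$. For large $n$,*
$$\Delta(y)\le-\frac d{n^3}\Big(c-\tilde O(n^{-1/2})M(y+e_1)\Big)+(1+n^{-3/2})\,E[w\,\Delta(Y)]. \tag{12}$$
*Here $w\in[0,1]$ is a function of $y$ and of the arrival and departures in the slot. It vanishes if a job joins queue $2$, or if $Y^2\le Y^1$.*

The proof is a computation with binomial weights and is given in the Appendix. What matters is that the error in (12) carries the same factor $d/n^3$ as the gain. This allows us to compare queues that differ by a single job.

## 5 The optimal policy

We begin with states in which all queues are below the water level.

**Lemma 5.1.** *Fix $\eta>0$. If $x\in\mathcal C_\eta$, $|x|=n$ is large and $x_j>x_i$, then $P_jV(x)\le P_iV(x)-cn^{-3}$.*

*Proof.* Take $(i,j)=(1,2)$. We shall prove, for each $\eta>0$ and large $n$, that
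$$\Delta(y)\le-cn^{-3}\quad\text{whenever } y+e_1\in\mathcal C_\eta,\ \ |y+e_1|=n,\ \ y_2>y_1 . \tag{13}$$
This suffices. Indeed, $P_2V(x)-P_1V(x)=pE\Delta(x-D)$, and we can apply Lemma 4.4 followed by (13) with $\eta/2$. The term $k=0$ has weight bounded below, which gives the claim.

*Step 1: a killed chain.* Run $X$ from $y+e_1$ under $a^*$. Put $Y_t=X_t-e_1$ and $d_t=Y^2_t-Y^1_t$. Let $T=n/\mu$ and $t_1=\lfloor T-\eta n/(2p)\rfloor$. Note that $\eta n\le pT$ by (2).

By Lemmas 4.2 and 2.2, w.o.p. every queue is at most $q(T-t)+2n^{3/4}$ for $t\le t_1$. By (4), $|X_t|\ge\mu(T-t)-\tilde O(\sqrt n)$. Subtracting the bounds for the other $I-1$ queues gives
$$X^k_t\ge(q-p)(T-t)-O(n^{3/4}),\qquad t\le t_1 . \tag{14}$$
So for a suitable $b$, w.o.p. $Y_t\in\mathcal B_b$ up to $t_1$.

While $Y_t\in\mathcal B_b$, let the chain survive each slot with the probability $w$ of Lemma 4.5, and kill it otherwise. Let $\zeta$ be the smallest of the killing time, the exit time from $\mathcal B_b$, and $t_1$. If no job joined queue $2$ by time $t_1$, then (4) would give
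$$X^2_{t_1}\le q(T-t_1)-\eta n+\tilde O(\sqrt n),$$
contrary to (14). Thus $\zeta$ is the killing time w.o.p. Iterating (12), and using $1\le(1+n^{-3/2})^t\le2$ for $t\le t_1$, we obtain up to a negligible term
$$\Delta(y)\le-\frac c{n^3}E\sum_{t<\zeta}d_t+\tilde O(n^{-7/2})\,E\sum_{t<\zeta}d_tM(X_t). \tag{15}$$

Choose $\delta>0$ so small that $s:=\lfloor\delta n\rfloor\le t_1$ and w.o.p. $X_t\in\mathcal C_{\eta/2}$ for $t\le s$. Put
$$G=\sum_{t<s\wedge\zeta}d_t\ \ge\ 1 .$$
By (15), claim (13) will follow from
$$E\sum_{t<\zeta}d_tM(X_t)=\tilde O(n^{1/4})\,EG. \tag{16}$$

*Step 2: the gap on surviving paths.* No job joins queue $2$ before $\zeta$. So by (4), w.o.p.,
$$d_{t'}\le d_t+\tilde O(\sqrt n)\qquad\text{for all }t\le t'<\zeta. \tag{17}$$

Suppose that $t<\zeta$ and $d_t\le n^{1/4}$. By (5), the departures from queues $1$ and $2$ in the next $\lceil\sqrt n\rceil$ slots are within total variation $\tilde O(n^{-1/2})$ of independent Poisson($q$) variables. By the central limit theorem, with conditional probability at least $c$, queue $2$ loses at least $n^{1/4}$ more jobs than queue $1$ in this window. In that case either a job joins queue $2$ or the gap closes, so $\zeta$ occurs by the end of the window.

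Hence w.o.p. the chain outlasts at most $\ell$ successive disjoint windows of this kind. It follows that only $\tilde O(\sqrt n)$ times $t<\zeta$ have $d_t\le n^{1/4}$. On $\{\zeta>s\}$ we therefore have $G\ge sn^{1/4}/2$ w.o.p. Also $d_s\le G/s+\tilde O(\sqrt n)$ by (17). Together these give
$$d_s+\sqrt n=\tilde O(n^{-3/4})\,G\qquad\text{w.o.p. on }\{\zeta>s\}. \tag{18}$$

*Step 3: proof of (16).* For $t\le s$, Lemma 3.2 gives $M(X_t)=O(\log n)$ w.o.p. So the terms with $t<s$ contribute $\tilde O(1)EG$.

At later times the path may approach the boundary of the cone, where we bound $M$ only in mean. We have $g\ge-K/n$ before $\zeta$, and $M\ge0$. The equality case of (9) thus shows that, on $\{\zeta>s\}$ and for $s\le t\le t_1$,
$$E\big[M(X_t)1\{t<\zeta\}\mid\text{past up to }s\big]\le M(X_s)+K .$$
By (17), the terms with $t\ge s$ therefore contribute at most
$$\tilde O(n)\,E\big[(d_s+\sqrt n)1\{\zeta>s\}\big]$$
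plus a negligible amount. By (18), this is $\tilde O(n^{1/4})EG$. ∎

Next we show that queues well above the water level can be ignored. For a set $A$ of servers, let $V_A,\beta_A,T_A$ refer to the system consisting of these servers alone, with the same $p$ and $q$. Write $x_A=(x_i)_{i\in A}$.

**Lemma 5.2.** *Fix $\eta>0$. Let $|x|=n$ and $|x_k-qT(x)|\ge\eta n$ for all $k$, and put $A=\{k:x_k<qT(x)\}$. For distinct $i,j\in A$,*
$$\big(P_jV(x)-P_iV(x)\big)-\big(P_jV_A(x_A)-P_iV_A(x_A)\big)$$
*is negligible.*

*Proof.* Write $T=T(x)$. By (2), $T=|x_A|/(|A|q-p)=T_A(x_A)$. Put
$$u(z)=V(z)-V_A(z_A),\qquad h(z)=\sum_{k\notin A}z_k-\beta+\beta_A .$$
It suffices to show that $u(z)-u(z')$ is negligible when $z,z'$ are within $\ell+1$ of $x$ and agree outside $A$.

At any state $z$, let $a=a^*(z)$, and let $a'$ be optimal at $z_A$ in the smaller system. If $a\in A$, the two dynamic programming equations give $P_au\le u-h\le P_{a'}u$ at $z$. So some randomization between $a$ and $a'$ has a transition kernel $P$ with
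$$u(z)=h(z)+Pu(z). \tag{19}$$
Use this randomization when $a\in A$, and use $a'$ otherwise. This defines a stationary policy that activates only queues in $A$.

Start this policy within $\ell+1$ of $x$, and let $t_2=\lfloor T+\eta n/(2q)\rfloor$. By (4) and (6), w.o.p. every queue outside $A$ exceeds the water level by $\eta n/3$ up to time $t_2$. By Lemma 4.2, (19) then holds along the whole path.

Lemma 4.2 and the inequality $T(z)\le T_A(z_A)$ also show that the policy only activates queues with $z_k\le qT_A(z_A)+n^{3/4}$. By (7) for the smaller system, the queues in $A$ hold $O(n^{3/4})$ jobs at time $\lceil T\rceil$, w.o.p.

Now run two copies $X,X'$ from $z,z'$. Let them share their departures outside $A$. Inside $A$, let them move independently until they coincide, and together afterwards. By Lemma 2.1, the function
$$\Phi=\sum_{k\in A}\big(e^{\theta X^k}+e^{\theta X'^{\,k}}\big)$$
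has one-step conditional mean at most $r\Phi+K$. From any sublevel set of $\Phi$, both copies empty all queues of $A$ in one slot with probability bounded below. So the probability that they stay apart for $t$ further slots is at most $K\Phi e^{-ct}$.

At time $\lceil T\rceil$ we have $\Phi=e^{O(n^{3/4})}$ w.o.p. The copies therefore agree at $t_2$ w.o.p. Since $h(X_t)=h(X'_t)$ for all $t$, summing (19) up to $t_2$ proves the claim. ∎

**Theorem 5.1.** *Consider $I\ge2$ identical servers with unit holding costs and $0<p<q<1$. For every $\eta>0$ there is an $N$ such that the following hold at every state with $|x|\ge N$.*

1. *No queue with $x_k>qT(x)+|x|^{3/4}$ is an optimal action.*
2. *If $|x_k-qT(x)|\ge\eta|x|$ for all $k$, then the optimal actions are exactly the longest of the queues with $x_k<qT(x)$.*

*Proof.* Take $n=|x|$. The first part is Lemma 4.2. In the second part, it confines the optimal actions to $A=\{k:x_k<qT(x)\}$. If $|A|=1$, we are done.

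Otherwise, $x_A$ lies in the cone $\mathcal C_\eta$ of the smaller system. Also $|x_A|=(|A|q-p)T(x)\ge cn$, because $qT(x)\ge\eta n$. Lemmas 5.1 and 5.2 give $P_jV(x)<P_iV(x)$ whenever $i,j\in A$ and $x_j>x_i$. Queues of equal length are equally good, by symmetry. ∎

For two servers, the theorem gives three switching directions: the diagonal and one ray on each side of it.

**Corollary 5.1.** *Let $I=2$, $0<p<q<1$ and $\eta>0$. At every sufficiently large state with $x_1<x_2$, the unique optimal action is*
$$\text{the shorter queue if }\ \frac{x_1}{x_2}\le1-\frac pq-\eta,\qquad\text{the longer queue if }\ \frac{x_1}{x_2}\ge1-\frac pq+\eta .$$
*Among the states with $|x|=n$, the fraction in which the longer queue is optimal tends to $p/(2q-p)$.*

*Proof.* In the first case, (3) shows that $x_2$ exceeds the water level by a fixed fraction of $|x|$. In the second case, $x$ lies in $\mathcal C_{\eta'}$ for some $\eta'>0$, since $q/\mu=1/(2-p/q)$. Finally, for $x_1<x_2$ the condition $x_1/x_2>1-p/q$ is equivalent to $x_2-x_1<p|x|/(2q-p)$. ∎

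## 6 Comparison with Index Policies

An *index policy* is given by arbitrary functions $W_1,\dots,W_I$ on $\mathbb N$. It activates the queue with the smallest $W_i(x_i)$, and breaks ties by a fixed order of the servers. With such tie-breaking, this class contains join-the-shortest-queue, the Whittle policy and the $C\mu$ rule of [3]. The $W_i$ need not be monotone or equal to each other.

**Theorem 6.1.** *For $I\ge2$ identical servers with unit holding costs and $0<p<q<1$, every index policy has average cost strictly greater than $\beta$.*

*Proof.* We first show that an optimal stationary policy reaches every state from $0$. Follow it through $t$ slots with arrivals and no departures. By Lemma 3.1 it uses optimal actions on this path. By Theorem 5.1(1) and (3), the resulting state satisfies
$$t/I\le\max_ix_i\le\frac q{q-p}\min_ix_i+t^{3/4}+N+1 .$$
So all coordinates tend to infinity with $t$. Any smaller state can then be reached in one slot, by departures alone. By Lemma 3.1, the policy must therefore use an optimal action at every state.

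Put $\varrho=(1-p/q)^{-1/2}$ and $u_k=\lfloor n\varrho^k\rfloor$, with $n$ large. Give queues $3,\dots,I$, if any, the length $u_6$. In the four states below, (3) places them well above the water level, which is therefore that of the first two queues. Theorem 5.1 gives the following unique optimal actions.

| $(x_1,x_2)$ | $(u_1,u_2)$ | $(u_3,u_2)$ | $(u_3,u_4)$ | $(u_1,u_4)$ |
|---|---|---|---|---|
| optimal queue | 2 | 1 | 2 | 1 |

An index policy ranks the pairs (server, queue length) by a strict total order $\succ$. If it were optimal, we would have
$$(1,u_1)\succ(2,u_4)\succ(1,u_3)\succ(2,u_2)\succ(1,u_1),$$
which is impossible. ∎

## 7 Conclusions and Future Work

For identical servers and $p<q$, we have found the exact optimal action in all large states in which no queue is close to the water level. The optimal preferences contain cycles, so no choice of index can reproduce them.

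Our proof gives no useful value of $N$, and no estimate of the loss in average cost under an index policy. Large states are rare when $p<q$, so the result is consistent with the good numerical performance reported in [2], [3].

Several questions remain open. One is the width of the transition layer around the water level. Another is the exact policy for unequal servers, where the reflection in Lemma 4.4 is not available. A third is the exact policy when $p\ge q$, where our proof of Lemma 3.2 breaks down.

## 8 Appendix

**Proof of Lemma 4.5.** Let $x=y+e_1$ and $x'=y+e_2$. Let $F$ and $F'$ be the laws of the departure vector in these two states. Sums run over $k\in\mathbb N^I$ with $|k|\le\ell$, unless indicated otherwise. The omitted terms are negligible, and are absorbed in the errors below because $dM(x)\ge1$.

*Step 1: comparing the departure laws.* We claim that for $z\in\{x',x'+e_1,\dots,x'+e_I\}$,
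$$\sum_k\big(F'(k)-F(k)\big)R(z-k)=\sum_{|k|<\ell}U(k)\,\Delta(z-k-e_1-e_2)+\tilde O(dn^{-7/2})M(x), \tag{20}$$
where $U(k)=\tilde O(n^{-2})F(k)$.

By (5), $F'=(1+\epsilon)F$ with $\epsilon(k)=\tilde O(n^{-2})$. Split the vectors $k$ into *segments*, on each of which $k_1+k_2$ and $k_3,\dots,k_I$ are fixed. Let $\bar\epsilon(k)$ be the $F$-weighted average of $\epsilon$ over the segment containing $k$.

For a segment with $k_1+k_2=j$, put $m=(y_1+y_2+1)/2$ and
$$\Gamma(u)=\sum_{k_1+k_2=j}f_{m-u}(k_1)f_{m+u}(k_2),\qquad|u|\le\frac{d+1}2 .$$
Then
$$1+\bar\epsilon=\Gamma\Big(\frac{d+1}2\Big)\Big/\Gamma\Big(\frac{d-1}2\Big).$$
The function $\Gamma$ is even, so $\Gamma'(0)=0$. By (5), $\Gamma(u)=(1+o(1))\Gamma(0)$ and $\Gamma''(u)=\tilde O(n^{-3})\Gamma(0)$. Hence $\bar\epsilon=\tilde O(dn^{-3})$.

The sum $\sum F\bar\epsilon=\sum(F'-F)$ is negligible, so we may subtract $R(x)$ from each $R(z-k)$. Lemma 4.3 then gives
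$$\sum_kF(k)\bar\epsilon(k)R(z-k)=\tilde O(dn^{-7/2})M(x).$$

The remaining weights $F(\epsilon-\bar\epsilon)$ sum to zero on each segment. Adjacent points of a segment have the form $k+e_1$ and $k+e_2$, and
$$R(z-k-e_1)-R(z-k-e_2)=\Delta(z-k-e_1-e_2).$$
Summation by parts along each segment thus produces the sum on the right of (20). The coefficient $U(k)$ is the total of $F(\epsilon-\bar\epsilon)$ over the points $k'$ in the segment of $k+e_1$ with $k'_1>k_1$. It also equals minus the total over the other points of that segment.

Along a segment, $F$ is a product of two log-concave sequences, so it is unimodal. On one of the two sides, therefore, all values of $F$ are at most $\max\{F(k+e_1),F(k+e_2)\}\le KF(k)$. That side has at most $\ell$ points. Hence $U(k)=\tilde O(n^{-2})F(k)$, which proves (20).

*Step 2: the interchange.* Let $a=a^*(x)$. In state $x'$, use the action $a'=a$ if $a\neq2$, and $a'=1$ if $a=2$. In the latter case $x'+e_{a'}=x+e_a$. By (10),
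$$\Delta(y)\le g(x')-g(x)+P_{a'}R(x')-P_aR(x),$$
and
$$g(x')-g(x)=-\frac{q^2}{2\mu}\Big(\frac1{y_1(y_1+1)}-\frac1{y_2(y_2+1)}\Big)\le-\frac{cd}{n^3}.$$
Apply (20) with $z=x'$ and with $z=x'+e_{a'}$. Up to an error $\tilde O(dn^{-7/2})M(x)$, the difference $P_{a'}R(x')-P_aR(x)$ equals
$$\begin{aligned}&(1-p)\sum_kF(k)\Delta(y-k)+p\,1\{a\ne2\}\sum_kF(k)\Delta(y+e_a-k)\\&\quad+(1-p)\sum_{|k|<\ell}U(k)\Delta(y-e_1-k)+p\sum_{|k|<\ell}U(k)\Delta(y+e_{a'}-e_1-k).\end{aligned}$$

By (5), $F(k)=\tilde O(1)F(k+e_1)$. We can therefore merge the third sum into the first. We merge the fourth sum into the first if $a'=1$, and into the second if $a'=a\ge3$. The result is
$$(1-p)\sum_k\kappa_0(k)\Delta(y-k)+p\,1\{a\ne2\}\sum_k\kappa_1(k)\Delta(y+e_a-k), \tag{21}$$
where both $\kappa_0$ and $\kappa_1$ are $(1+\tilde O(n^{-2}))F$. If $a=1$, then $\kappa_1=F$ exactly.

*Step 3: reflection.* Apply Lemma 4.4 to the first sum in (21). When $a\ne2$, it also applies to the second sum, unless $a=1$ and $d=1$. In that case $x_1=x_2$, so $F$ is symmetric in $k_1,k_2$ and the second sum is zero. In that case, and when $a=2$, put $\hat\kappa_1=0$.

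Finally, $Y=y-D+\xi e_a$. Define
$$w=\frac{\hat\kappa_\xi(D)}{(1+n^{-3/2})F(D)}\quad\text{if }|D|\le\ell,\qquad w=0\quad\text{otherwise}.$$
For large $n$, $w\in[0,1]$. It vanishes if a job joins queue $2$ or if $Y^2\le Y^1$. Expression (21) equals $(1+n^{-3/2})E[w\Delta(Y)]$, and (12) follows. ∎
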